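\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{float,algorithm,algorithmic}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hu}{\hat{\mathbf{u}}}
\newcommand{\hl}{\hat{\lambda}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

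\title{\bf A short proof of the averaging theorem for distributed PCA under the spiked model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distributed principal component analysis (PCA) when the dimension is comparable to the sample size on each machine. The main theorem of \citet{li2025} states that, under a spiked model and a sixth moment condition, the average of the local sample eigenprojections is asymptotically a multiple of the population eigenprojection in Frobenius norm. We give a short proof that uses no contour integration and quotes no limit theorem of random matrix theory. Two matrix inequalities reduce the theorem to locating the spiked sample eigenvalues. We locate them with a recursion that reweights the observations one at a time, and whose analysis needs three traces and one moment bound for quadratic forms. The proof gives convergence in mean square and puts no upper limit on the number of machines. It also covers diverging spikes whose ratios stay away from one.
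\end{abstract}

\noindent{\it Keywords:} distributed PCA; exact separation; rank-one update; spiked model

\section{Introduction}

Distributed principal component analysis (PCA) estimates the leading eigenvectors of a covariance matrix from data that are stored on several machines and cannot be pooled. In its most economical form, each machine sends its own leading eigenvectors to a central processor, which averages the corresponding projection matrices. Averaging removes independent fluctuations, but it keeps any error that the machines share. The success of the method therefore depends on the mean of a local projection matrix.

Specifically, let machine $\ell$ hold $n_\ell$ observations in $\mathbb R^p$, $1\le\ell\le m$, and let $\hu_i^{(\ell)}$ be its estimate of the population eigenvector $\bu_i$. \citet{fan2019} analyzed the averaging method by splitting its error into variance and bias, and showed that the estimated eigenspace has no bias when the innovations are symmetric. When $p$ is proportional to $n_\ell$, the angle between $\hu_i^{(\ell)}$ and $\bu_i$ does not vanish \citep{paul2007,bgn2011,yin2024}, so the bias cannot be treated as a small perturbation. \citet[Theorem 1]{li2025} proved that under the spiked model, with six moments and no symmetry, one still has
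\begin{equation}\label{eq:goal}
\Delta_i\triangleq\left\|\frac1m\sum_{\ell=1}^m\hu_i^{(\ell)}\hu_i^{(\ell)\top}
-\frac1m\sum_{\ell=1}^m\E\big(\bu_i^\top\hu_i^{(\ell)}\big)^2\,\bu_i\bu_i^\top\right\|_F
\xrightarrow{i.p.}0,\qquad m\to\infty,
\end{equation}
for every spike. Their consistency theory for growing $m$ is built on this result.

The existing approaches to \eqref{eq:goal} rely on substantial machinery. \citet{li2025} decompose each projection into a signal and a residual by a contour integral of the resolvent, and show that the residuals average out.\footnote{This is the account in their Section 4.1. Their separate supplement was not available to us.} Such an argument must first know that the spiked sample eigenvalues separate from the bulk, a fact which \citet{baiyao2012} derived from the exact separation theorem of \citet{bs1998,bs1999}. Alternatively, one could start from the eigenvector estimates of \citet{bkyy2016} and \citet{ding2021}. These are much finer than \eqref{eq:goal} requires, and they rest on isotropic or anisotropic local laws.

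In this paper, we prove \eqref{eq:goal} from first principles, the separation of the eigenvalues included. There are three steps. First, the mean of a projection $\hu_i\hu_i^\top$ is positive semidefinite with trace one, so it is enough to show that $\bv^\top\hu_i\to0$ for each deterministic unit vector $\bv\perp\bu_i$. Second, stretching the data along $\bv$ does not move the $i$-th population eigenvalue, whereas it would move the $i$-th sample eigenvalue if $\bv^\top\hu_i$ were not small. The problem thus becomes one about eigenvalues. Third, we construct weights for which the weighted sample covariance matrix has exactly as many eigenvalues above a given level as the population matrix, and we show that the weights are almost equal. The only quoted probabilistic estimates are Doob's inequality and the moment bound \eqref{eq:quad} below. No Stieltjes transform, self-consistent equation or approximation of resolvent entries is needed.

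Each step has precedents. The split into variance and bias is that of \citet{fan2019}. Reading an overlap from the motion of an eigenvalue is the Hellmann--Feynman principle, which \citet[Theorem 2.9]{bcsv2024} applied to the top eigenvector of a spiked matrix. Adding rank-one terms while moving a barrier is the method of \citet{bss2012} and \citet{sv2013}. The work closest to our third step is \citet{ct2018}, who obtained the extreme sample eigenvalues for identity covariance in this way and asked about general covariance. Following a resolvent along a characteristic goes back to \citet{mp1967}; see \citet{vsw2019} for a martingale version, and \citet{wlz2026} for Schatten norms of resolvents as potentials. Our Theorems \ref{th:vector} and \ref{th:value} are known in various forms from the spiked model literature above. The contribution is their proof, in particular the reweighting, which lets the barrier stand between two eigenvalues and which we have not seen used for this purpose.

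Section \ref{sec:pre} fixes the setting and states the inequality behind the second step. Section \ref{sec:alg} constructs the weights, and Section \ref{sec:asy} states the limit theorems. Complete proofs follow in the Supplementary Material at the end of this document.

\section{Preliminaries on spiked covariance matrices}\label{sec:pre}

\subsection{Notation}
We write $[q]=\{1,\dots,q\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $\preceq$ for the positive semidefinite order. The population covariance matrix is $\bSigma=\sum_{j=1}^p\lambda_j\bu_j\bu_j^\top$ with $\lambda_1\ge\dots\ge\lambda_p\ge0$. When only one machine is involved we drop the index $\ell$. Its observations are then $\bx_k=\bSigma^{1/2}\bw_k$, $k\in[n]$, and
\[
\bS=\frac1n\sum_{k=1}^n\bx_k\bx_k^\top=\sum_{j=1}^p\hl_j\hu_j\hu_j^\top,\qquad \hl_1\ge\dots\ge\hl_p,\qquad \hl_0=\infty .
\]
Ties are resolved by any measurable rule based on the local data.

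We use the following classical bound (\citealp[Theorem 2]{whittle1960}; \citealp[Lemma 2.7]{bs1998}). If $\bw\in\mathbb R^p$ has i.i.d.\ entries with mean $0$, variance $1$ and sixth moment $\nu_6$, then for every deterministic symmetric matrix $\bA$,
\begin{equation}\label{eq:quad}
\E\big|\bw^\top\bA\bw-\tr\bA\big|^3\le C\nu_6\|\bA\|_F^3,
\end{equation}
where $C$ is an absolute constant. In particular, $\bw^\top\bA\bw$ has variance $O(\|\bA\|_F^2)$.

\subsection{Separated spikes}
In the spiked model of \citet{johnstone2001} and \citet{baiyao2012}, a fixed number $K$ of eigenvalues stand apart from the others. For $x>\lambda_{K+1}$ put
\[
\psi(x)=x+\frac xn\sum_{j>K}\frac{\lambda_j}{x-\lambda_j},
\qquad\text{so that}\qquad
\psi'(x)=1-\frac1n\sum_{j>K}\Big(\frac{\lambda_j}{x-\lambda_j}\Big)^2 .
\]
Note that $\psi(x)\ge x$, and that $\psi'$ is nondecreasing and at most $1$. Given $\delta\in(0,1]$, we call the pair $(\bSigma,n)$ \emph{$\delta$-separated} if
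\begin{equation}\label{eq:sep}
\lambda_K>0,\qquad \lambda_i\ge(1+\delta)\lambda_{i+1}\quad(i\in[K]),\qquad \psi'(\lambda_K)\ge\delta .
\end{equation}

\subsection{Eigenvectors from eigenvalues}
The next lemma is deterministic. It says that if a rank-one stretch in the direction $\bv$ hardly moves $\hl_i$, although there is room above $\hl_i$, then $\hu_i$ is almost orthogonal to $\bv$.

\begin{lemma}\label{lem:stretch}
Let $\bv$ be a unit vector, let $t>0$, and let $\mu$ be the $i$-th largest eigenvalue of $\bS_*=\bS^{1/2}(\bI+t\bv\bv^\top)\bS^{1/2}$. If $\hl_i>0$ and $\mu<\hl_{i-1}$, then
\[
(\bv^\top\hu_i)^2\le\Big(\frac{\mu}{\hl_i}-1\Big)\Big(\frac1t+\frac1{1-\mu/\hl_{i-1}}\Big).
\]
\end{lemma}

\section{Reweighting algorithm.}\label{sec:alg}

In this section, we attach a weight $1/\kappa_k$ to each observation on one machine. The construction uses $\bSigma$ and serves only as a device of proof. Fix a level $a>0$ that is not an eigenvalue of $\bSigma$.

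\begin{algorithm}[H]
\caption{\textbf{Reweighting at level $a$}}\label{alg}
\begin{algorithmic}
\STATE 1. \textbf{Initialization.} Set $\bG_0=\bSigma(a\bI-\bSigma)^{-1}$.
\STATE 2. \textbf{Update.} For $k=1,\dots,n$, abort if $\|\bG_{k-1}\|\ge n$, and otherwise set
\[
\bA_k=\bG_{k-1}\Big(\bI+\frac1n\bG_{k-1}\Big)^{-1},\qquad
\bG_k=\bA_k+\frac1n\bA_k\bw_k\bw_k^\top\bA_k .
\]
\STATE 3. \textbf{Output.} Return $\kappa_k=1+\bw_k^\top\bA_k\bw_k/n$, $k\in[n]$.
\end{algorithmic}
\end{algorithm}

The weights are chosen so that the following statement holds exactly, for any data.

\begin{lemma}\label{lem:count}
If Algorithm \ref{alg} does not abort and every $\kappa_k$ is positive, then
\[
\widetilde\bS=\frac1n\sum_{k=1}^n\frac{\bx_k\bx_k^\top}{\kappa_k}
\]
has the same number of eigenvalues above $a$ as $\bSigma$.
\end{lemma}

If the $\kappa_k$ are almost equal, then $\widetilde\bS$ is almost a multiple of $\bS$, and Lemma \ref{lem:count} bounds the sample eigenvalues from above and from below at once.

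\section{Asymptotic properties.}\label{sec:asy}

\subsection{Averaged projection matrices.}
We work under the following assumptions.

\begin{assumption}\label{as:moment}
Every observation has the form $\bSigma^{1/2}\bw$. The entries of all the vectors $\bw$, on all machines, are independent copies of one random variable with mean $0$, variance $1$ and finite sixth moment.
\end{assumption}

\begin{assumption}\label{as:dim}
We have $p\to\infty$ and $\max_{\ell\in[m]}p/n_\ell\le c_0$ for a constant $c_0$.
\end{assumption}

\begin{assumption}\label{as:spike}
The empirical distribution $H_p$ of $\lambda_1,\dots,\lambda_p$ has a compactly supported weak limit $H$. The spikes $\lambda_1,\dots,\lambda_K$ are bounded, lie off the support of $H$, and satisfy, for a constant $d_0>0$,
\[
\min_{i\in[K]}(\lambda_i-\lambda_{i+1})>d_0,\qquad
1-c_0\int\frac{s^2}{(\lambda_K-s)^2}\,dH(s)>d_0 .
\]
\end{assumption}

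\begin{remark}
These are Assumptions 1--3 of \citet{li2025}, without their requirements that $m=O(p)$ and that each $p/n_\ell$ have a positive limit. Boundedness of the spikes is implicit there, as part of the model of \citet{baiyao2012}, and it cannot simply be omitted. Take Gaussian data with $n_\ell=p$ and $\bSigma=\diag(p+1,p,1,\dots,1)$. A local sample is within Kullback--Leibler divergence $O(1/p)$ of one whose two spikes both equal $p$. By symmetry $\E(\bu_2^\top\hu_1)^2\to1/2$, so \eqref{eq:goal} fails. Diverging spikes that satisfy \eqref{eq:sep} are covered by the last sentence of the theorem.
\end{remark}

\begin{theorem}\label{th:main}
Under Assumptions \ref{as:moment}--\ref{as:spike}, the norm $\Delta_i$ in \eqref{eq:goal} satisfies
\[
\E\Delta_i^2\le\frac1m+o(1),\qquad i\in[K],
\]
as $p\to\infty$. In particular, $\Delta_i\xrightarrow{i.p.}0$ when $m\to\infty$. Assumption \ref{as:spike} may be replaced by the weaker requirement that, for a fixed $\delta$ and all large $p$, every pair $(\bSigma,n_\ell)$ is $\delta$-separated.
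\end{theorem}

\subsection{Eigenvectors and eigenvalues on one machine.}
The remaining theorems concern an arbitrary sequence of pairs $(\bSigma,n)$ with $n\to\infty$ and $p\le c_0n$, and data that obey Assumption \ref{as:moment}.

\begin{theorem}\label{th:vector}
If the pairs are $\delta$-separated for a fixed $\delta$, then
\[
\sup_{\bv\perp\bu_i,\ \|\bv\|=1}\E(\bv^\top\hu_i)^2\to0,\qquad i\in[K].
\]
\end{theorem}

\begin{theorem}\label{th:value}
If the pairs are $\delta$-separated for a fixed $\delta$, then $\hl_i/\psi(\lambda_i)\xrightarrow{i.p.}1$ for $i\in[K]$.
\end{theorem}

Theorem \ref{th:vector} is obtained by applying Theorem \ref{th:value} twice, to the original and to the stretched data, and inserting the results in Lemma \ref{lem:stretch}.

\subsection{Concentration of the weights.}
Theorem \ref{th:value} in turn follows from Lemma \ref{lem:count} and the next result. The level $a$ is deterministic and may vary along the sequence.

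\begin{theorem}\label{th:weights}
Let $\gamma\in(0,1/2)$ and $B$ be constants such that, for all large $n$,
\[
\frac1n\tr\bG_0^2\le1-2\gamma,\qquad \frac1n\tr\bG_0^4\le B .
\]
Then for every $\varepsilon>0$, with probability tending to one, Algorithm \ref{alg} does not abort and
\[
\max_{k\in[n]}\Big|\kappa_k-1-\frac1n\tr\bG_0\Big|\le\varepsilon .
\]
\end{theorem}

The proof shows where the condition $\psi'>0$ comes from. At time $k/n$, the quantity $\tr\bG_k^2/n$ is dominated by a solution of $f'=f^2$. Such a solution stays finite on $[0,1]$ exactly when it starts below $1$, and in our application $\tr\bG_0^2/n=1-\psi'(a)+o(1)$.

\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

Each of Theorems \ref{th:main}--\ref{th:value} is deduced from the one after it, and Theorem \ref{th:weights} is proved directly.

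\section{Proof of Theorem \ref{th:main}.}

We first check that Assumption \ref{as:spike} implies \eqref{eq:sep}. Let $\Lambda$ bound the spikes. Then $d_0\le\lambda_K\le\Lambda$, and $\lambda_i\ge(1+d_0/\Lambda)\lambda_{i+1}$ for $i\in[K]$. The functions $F_p(s)=\min\{s^2/(\lambda_K-s)^2,\Lambda^2/d_0^2\}$ are uniformly bounded and uniformly Lipschitz, and the cap is inactive at $\lambda_j$ for $j>K$. Hence, on every machine,
\[
1-\psi'(\lambda_K)\le c_0\int F_p\,dH_p=c_0\int F_p\,dH+o(1)\le1-d_0+o(1).
\]
So for large $p$ all pairs $(\bSigma,n_\ell)$ are $\delta$-separated with one $\delta$, and from now on we use only this.

Let
\[
\bM=\frac1m\sum_{\ell=1}^m\E\,\hu_i^{(\ell)}\hu_i^{(\ell)\top},\qquad
\eta=\max_{\ell\in[m]}\ \sup_{\bv\perp\bu_i,\ \|\bv\|=1}\E\big(\bv^\top\hu_i^{(\ell)}\big)^2 .
\]
For each $p$, choose a machine that attains the maximum. Its sample size is at least $p/c_0$, so Theorem \ref{th:vector} gives $\eta\to0$. The local projections are independent and have Frobenius norm one, whence
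\[
\E\Delta_i^2\le\frac1m+\big\|\bM-(\bu_i^\top\bM\bu_i)\bu_i\bu_i^\top\big\|_F^2
=\frac1m+\|\bP\bM\bP\|_F^2+2\|\bP\bM\bu_i\|^2,
\]
where $\bP=\bI-\bu_i\bu_i^\top$. Since $\bM\succeq0$ and $\tr\bM=1$, we have $\|\bP\bM\bP\|_F^2\le\|\bP\bM\bP\|\tr\bM\le\eta$. For a unit vector $\bv\perp\bu_i$, the Cauchy--Schwarz inequality gives $(\bv^\top\bM\bu_i)^2\le(\bv^\top\bM\bv)(\bu_i^\top\bM\bu_i)\le\eta$, so $\|\bP\bM\bu_i\|^2\le\eta$. Therefore $\E\Delta_i^2\le1/m+3\eta$. \qed

\section{Proofs of Lemma \ref{lem:stretch} and Theorem \ref{th:vector}.}

\begin{proof}[Proof of Lemma \ref{lem:stretch}]
Take $x\in(\mu,\hl_{i-1})$. Since $\bS\preceq\bS_*$, both matrices have $i-1$ eigenvalues above $x$ and all the others below $x$. By the determinant formula for a rank-one update,
\[
0<\frac{\det(x\bI-\bS_*)}{t\det(x\bI-\bS)}
=\frac1t-\sum_{j=1}^p\frac{\hl_j(\bv^\top\hu_j)^2}{x-\hl_j}
\le\frac1t-\frac{(\bv^\top\hu_i)^2}{x/\hl_i-1}+\frac1{1-x/\hl_{i-1}} .
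\]
In the last step we dropped the terms with $j>i$ and used $\sum_{j<i}(\bv^\top\hu_j)^2\le1$. Rearrange and let $x\downarrow\mu$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:vector}]
As $|\bv^\top\hu_i|\le1$, it suffices to show that $\bv^\top\hu_i\to0$ in probability along any deterministic sequence of unit vectors $\bv\perp\bu_i$. Put
\[
t=\delta/3,\qquad \bSigma_*=\bSigma^{1/2}(\bI+t\bv\bv^\top)\bSigma^{1/2},\qquad \bY=\frac1n\sum_{k=1}^n\bw_k\bw_k^\top .
\]
Cyclic permutation of factors shows that $\bS_*$, $(\bI+t\bv\bv^\top)\bS$, $\bSigma_*\bY$ and $\bSigma_*^{1/2}\bY\bSigma_*^{1/2}$ have the same eigenvalues. So the number $\mu$ of Lemma \ref{lem:stretch} is the $i$-th sample eigenvalue for the population $\bSigma_*$.

Let $\lambda_j^*$ and $\psi_*$ refer to $\bSigma_*$. From $\bSigma\preceq\bSigma_*\preceq(1+t)\bSigma$ and $(1+t)(1+\delta/2)\le1+\delta$ we get
\[
\lambda_j^*\ge\lambda_j\ge(1+\delta/2)\lambda_{j+1}^*,\qquad j\in[K].
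\]
Thus $\lambda_j^*>\lambda_i$ for $j<i$, and $\lambda_j^*<\lambda_i$ for $j>i$. But $\bSigma_*\bu_i=\lambda_i\bu_i$ because $\bv\perp\bu_i$, and so $\lambda_i^*=\lambda_i$.

Since $\bSigma_*-\bSigma$ has rank at most one, the eigenvalues interlace: $\lambda_j^*\ge\lambda_j\ge\lambda_{j+1}^*$. For $x\ge\lambda_K$, let $F(s)$ be $s/(x-s)$ or its square. On $[0,\lambda_{K+1}^*]$ this function is increasing, with values in $[0,4/\delta^2]$, so $0\le\sum_{j>K}\{F(\lambda_j^*)-F(\lambda_j)\}\le4/\delta^2$ by telescoping. Hence
\[
\psi_*(x)/\psi(x)=1+O(1/n),\qquad \psi_*'(x)=\psi'(x)+O(1/n),
\]
uniformly in $x\ge\lambda_K$. In particular, $(\bSigma_*,n)$ is $\delta/2$-separated for large $n$. Theorem \ref{th:value}, applied to $\bSigma$ and to $\bSigma_*$, now gives $\mu/\hl_i\xrightarrow{i.p.}1$.

If $i\ge2$, then \eqref{eq:sep} gives $\psi(\lambda_{i-1})-\psi(\lambda_i)\ge\delta^2\lambda_i$ and $\psi(\lambda_i)\le(1+c_0/\delta)\lambda_i$. By Theorem \ref{th:value} again, $\mu/\hl_{i-1}$ stays below a constant less than one with probability tending to one. If $i=1$, this ratio is zero. In both cases the bound of Lemma \ref{lem:stretch} tends to zero in probability.
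\end{proof}

\section{Proofs of Lemma \ref{lem:count} and Theorem \ref{th:value}.}

\begin{proof}[Proof of Lemma \ref{lem:count}]
All the matrices $\bG_k$ and $\bA_k$ are symmetric and vanish on the kernel of $\bSigma$. Restricting them to the range of $\bSigma$ and projecting $\bw_k$ onto it changes neither $\bx_k$ nor $\kappa_k$, so we may take $\bSigma$ invertible.

Let $r$ be the number of eigenvalues of $\bSigma$ above $a$. Then $\bG_0$ is invertible with exactly $r$ negative eigenvalues. This property passes from $\bG_{k-1}$ to $\bA_k$, because $g/(1+g/n)$ has the sign of $g$ when $|g|<n$. It passes from $\bA_k$ to $\bG_k$, because no eigenvalue crosses zero on the segment between them:
\[
\det\Big(\bA_k+\frac sn\bA_k\bw_k\bw_k^\top\bA_k\Big)=(1-s+s\kappa_k)\det\bA_k\ne0,\qquad 0\le s\le1 .
\]
By the Sherman--Morrison formula,
\[
\bG_k^{-1}=\bA_k^{-1}-\frac{\bw_k\bw_k^\top}{n\kappa_k}=\bG_{k-1}^{-1}+\frac1n\bI-\frac{\bw_k\bw_k^\top}{n\kappa_k}.
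\]
Summing over $k$ and using $\bG_0^{-1}=a\bSigma^{-1}-\bI$, we find $\bSigma^{1/2}\bG_n^{-1}\bSigma^{1/2}=a\bI-\widetilde\bS$. By Sylvester's law of inertia, this matrix has exactly $r$ negative eigenvalues.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:value}]
Fix $0<\theta\le\delta^2/8$, and let $a$ be either of the levels $a_\pm=(1\pm\theta)\lambda_i$. By \eqref{eq:sep}, $\bSigma$ has $i$ eigenvalues above $a_-$ and $i-1$ above $a_+$, and $|a-\lambda_j|\ge\theta\lambda_j$ for every $j$. Thus $\|\bG_0\|\le1/\theta$. Separating the $K$ spikes from the other terms of each trace,
\[
1+\frac1n\tr\bG_0=\frac{\psi(a)}a+O(1/n),\qquad
\frac1n\tr\bG_0^2=1-\psi'(a)+O(1/n),\qquad
\frac1n\tr\bG_0^4\le\frac{c_0}{\theta^4}.
\]
For $j>K$ we have $\lambda_K-\lambda_j\ge\delta\lambda_K/2$. So every $x\ge(1-\theta)\lambda_K$ satisfies $x-\lambda_j\ge(1-\delta/4)(\lambda_K-\lambda_j)$, and therefore
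\begin{equation}\label{eq:slope}
0\le1-\psi'(x)\le\frac{1-\delta}{(1-\delta/4)^2}\le1-\frac\delta2 .
\end{equation}
Theorem \ref{th:weights} thus applies with $\gamma=\delta/5$. With probability tending to one, every $\kappa_k$ is within $\theta$ of $\psi(a)/a\ge1$. The $\kappa_k$ are then positive, and
\[
\big(\psi(a)/a-\theta\big)\widetilde\bS\preceq\bS\preceq\big(\psi(a)/a+\theta\big)\widetilde\bS .
\]
By Lemma \ref{lem:count}, the $i$-th eigenvalue of $\widetilde\bS$ exceeds $a$ when $a=a_-$, and is at most $a$ when $a=a_+$. Hence
\[
\psi(a_-)-\theta a_-\le\hl_i\le\psi(a_+)+\theta a_+ .
\]
With \eqref{eq:slope} this gives $|\hl_i-\psi(\lambda_i)|\le3\theta\lambda_i\le3\theta\psi(\lambda_i)$, and $\theta$ can be taken arbitrarily small.
\end{proof}

\section{Proof of Theorem \ref{th:weights}.}

Write $T_j(k)=\tr\bG_k^j/n$ and $L=(B+4\gamma^{-4})e^{8/\gamma}$. Let $\tau$ be the first $k\in[n]$ with $T_4(k)>L$, and let $\tau=n$ if there is none. For $1\le k\le\tau$ we have $T_4(k-1)\le L$, and so
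\begin{equation}\label{eq:apriori}
\|\bG_{k-1}\|\le(Ln)^{1/4},\qquad T_2(k-1)\le(c_0L)^{1/2}.
\end{equation}
We take $n$ large throughout, so the first $\tau$ updates are all carried out. For $1\le k\le\tau$ define
\[
q_j(k)=\frac1n\bw_k^\top\bA_k^j\bw_k,\qquad \xi_j(k)=q_j(k)-\frac1n\tr\bA_k^j,
\]
and put $\xi_j(k)=0$ for $k>\tau$. Every $O(\cdot)$ and $o(\cdot)$ below stands for a deterministic bound that is uniform in $k$.

\paragraph{Step 1: One update.}
Fix $k\le\tau$. An eigenvalue $g$ of $\bG_{k-1}$ becomes the eigenvalue $h=g/(1+g/n)$ of $\bA_k$. We have $g-h=gh/n$, and $h=(1+o(1))g$ by \eqref{eq:apriori}. Hence
\begin{equation}\label{eq:shift}
\tr\bA_k=\tr\bG_{k-1}-T_2(k-1)+o(1),\qquad
\frac1n\tr\bA_k^j=T_j(k-1)+o(1)\quad(j=2,4).
\end{equation}
For even $j$, Bernoulli's inequality gives $g^j=h^j(1-h/n)^{-j}\ge h^j+jh^{j+1}/n$. Summing over the eigenvalues,
\begin{equation}\label{eq:bern}
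\tr\bA_k^j+jq_{j+1}\le\tr\bG_{k-1}^j+j\xi_{j+1}\qquad(j=2,4),
\end{equation}
where we omit the argument $k$ of $q_j$ and $\xi_j$. Now expand the powers of $\bG_k=\bA_k+\bA_k\bw_k\bw_k^\top\bA_k/n$ and use \eqref{eq:shift} and \eqref{eq:bern}:
\begin{align}
\tr\bG_k&=\tr\bA_k+q_2=\tr\bG_{k-1}+\xi_2+o(1),\label{eq:one}\\
\tr\bG_k^2&=\tr\bA_k^2+2q_3+q_2^2\le\tr\bG_{k-1}^2+2\xi_3+q_2^2,\label{eq:two}\\
\tr\bG_k^4&=\tr\bA_k^4+4q_5+4q_2q_4+2q_3^2+4q_2^2q_3+q_2^4\notag\\
&\le\tr\bG_{k-1}^4+4\xi_5+8q_2q_4+3q_2^4.\label{eq:four}
\end{align}
The last line also uses $4q_2^2q_3\le2q_2^4+2q_3^2$ and the Cauchy--Schwarz inequality $q_3^2\le q_2q_4$.

\paragraph{Step 2: The noise is small.}
The event $\{k\le\tau\}$ and the matrix $\bA_k$ are determined by $\bw_1,\dots,\bw_{k-1}$, so each $\xi_j$ is a martingale difference sequence. On this event, \eqref{eq:shift} gives $\|\bA_k^j\|_F^2=O(n)$ for $j=1,2$, and $\|\bA_k^j\|_F^2\le(\tr\bA_k^4)^{j/2}=O(n^{5/2})$ for $j=3,4,5$. Applying \eqref{eq:quad} conditionally,
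\[
\E|\xi_j(k)|^3=O(n^{-3/2})\quad(j=1,2),\qquad
\E\,\xi_j(k)^2=O(n^{1/2})\quad(j=3,4,5).
\]
Let $\mathcal E$ be the event that, for all $k\in[n]$,
\[
|\xi_j(k)|\le n^{-1/8}\quad(j=1,2),\qquad
\Big|\frac1n\sum_{b=1}^k\xi_j(b)\Big|\le n^{-1/8}\quad(j=3,4,5).
\]
By Markov's inequality and a union bound, the first requirement fails with probability $O(n\cdot n^{-3/2}\cdot n^{3/8})=O(n^{-1/8})$. By Doob's maximal inequality, the second fails with probability $O(n^{3/2}/n^{7/4})=O(n^{-1/4})$. So $\Pp(\mathcal E)\to1$. The rest of the proof is deterministic and takes place on $\mathcal E$.

\paragraph{Step 3: The traces stay bounded.}
By \eqref{eq:shift}, $q_2(k)=T_2(k-1)+o(1)$ for $k\le\tau$. Summing \eqref{eq:two} and using \eqref{eq:apriori} and $T_2(0)\le1-2\gamma$, we obtain
\[
T_2(k)\le1-\gamma+\frac1n\sum_{b=0}^{k-1}T_2(b)^2,\qquad 0\le k\le\tau .
\]
The function $f(s)=(1-\gamma)/\{1-(1-\gamma)s\}$ is positive and increasing on $[0,1]$, and $f(s)=1-\gamma+\int_0^sf^2$. By induction, $T_2(k)\le f(k/n)\le1/\gamma-1$. Consequently $0\le q_2(k)\le1/\gamma$ for $k\le\tau$.

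Next, $0\le q_4(k)=T_4(k-1)+\xi_4(k)+o(1)$. Summing \eqref{eq:four}, with $q_2$ replaced by $1/\gamma$, gives
\[
T_4(k)\le B+4\gamma^{-4}+\frac8{\gamma n}\sum_{b=0}^{k-1}T_4(b),\qquad 0\le k\le\tau .
\]
By induction, $T_4(k)\le(B+4\gamma^{-4})\{1+8/(\gamma n)\}^k\le L$. In particular $T_4(\tau)\le L$. Hence $\tau=n$, and the algorithm does not abort.

Finally, summing \eqref{eq:one} gives $T_1(k)=T_1(0)+o(1)$. With \eqref{eq:shift}, we conclude that
\[
\kappa_k=1+\frac1n\tr\bA_k+\xi_1(k)=1+\frac1n\tr\bG_0+o(1)
\]
uniformly in $k\in[n]$. \qed

\begin{thebibliography}{99}

\bibitem[Bai and Silverstein(1998)]{bs1998}
Bai, Z.~D. and Silverstein, J.~W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. \emph{Ann. Probab.}, 26:316--345.

\bibitem[Bai and Silverstein(1999)]{bs1999}
Bai, Z.~D. and Silverstein, J.~W. (1999). Exact separation of eigenvalues of large dimensional sample covariance matrices. \emph{Ann. Probab.}, 27:1536--1555.

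\bibitem[Bai and Yao(2012)]{baiyao2012}
Bai, Z.~D. and Yao, J. (2012). On sample eigenvalues in a generalized spiked population model. \emph{J. Multivariate Anal.}, 106:167--177.

\bibitem[Bandeira et~al.(2024)]{bcsv2024}
Bandeira, A.~S., Cipolloni, G., Schr\"oder, D., and van Handel, R. (2024). Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

\bibitem[Batson et~al.(2012)]{bss2012}
Batson, J., Spielman, D.~A., and Srivastava, N. (2012). Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{bgn2011}
Benaych-Georges, F. and Nadakuditi, R.~R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Adv. Math.}, 227:494--521.

\bibitem[Bloemendal et~al.(2016)]{bkyy2016}
Bloemendal, A., Knowles, A., Yau, H.-T., and Yin, J. (2016). On the principal components of sample covariance matrices. \emph{Probab. Theory Related Fields}, 164:459--552.

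\bibitem[Chafa\"{\i} and Tikhomirov(2018)]{ct2018}
Chafa\"{\i}, D. and Tikhomirov, K. (2018). On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. \emph{Probab. Theory Related Fields}, 170:847--889.

\bibitem[Ding and Yang(2021)]{ding2021}
Ding, X. and Yang, F. (2021). Spiked separable covariance matrices and principal components. \emph{Ann. Statist.}, 49:1113--1138.

\bibitem[Fan et~al.(2019)]{fan2019}
Fan, J., Wang, D., Wang, K., and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. \emph{Ann. Statist.}, 47:3009--3031.

\bibitem[Johnstone(2001)]{johnstone2001}
Johnstone, I.~M. (2001). On the distribution of the largest eigenvalue in principal components analysis. \emph{Ann. Statist.}, 29:295--327.

\bibitem[Li et~al.(2025)]{li2025}
Li, W., Li, Z., Wang, S., Yin, Y., and Zhu, J. (2025). Debiased distributed PCA under high dimensional spiked model. arXiv:2505.22015.

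\bibitem[Mar\v{c}enko and Pastur(1967)]{mp1967}
Mar\v{c}enko, V.~A. and Pastur, L.~A. (1967). Distribution of eigenvalues for some sets of random matrices. \emph{Math. USSR-Sb.}, 1:457--483.

\bibitem[Paul(2007)]{paul2007}
Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica}, 17:1617--1642.

\bibitem[Srivastava and Vershynin(2013)]{sv2013}
Srivastava, N. and Vershynin, R. (2013). Covariance estimation for distributions with $2+\varepsilon$ moments. \emph{Ann. Probab.}, 41:3081--3111.

\bibitem[von Soosten and Warzel(2019)]{vsw2019}
von Soosten, P. and Warzel, S. (2019). Random characteristics for Wigner matrices. arXiv:1906.10677.

\bibitem[Wang et~al.(2026)]{wlz2026}
Wang, R., Lau, L.~C., and Zhou, H. (2026). Derandomizing matrix concentration inequalities from free probability. arXiv:2601.08111.

\bibitem[Whittle(1960)]{whittle1960}
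Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. \emph{Theory Probab. Appl.}, 5:302--305.

\bibitem[Yin and Zhou(2024)]{yin2024}
Yin, Y. and Zhou, W. (2024). Limiting behavior of bilinear forms for the resolvent of sample covariance matrices under elliptical distribution with applications. arXiv:2312.16373.

\end{thebibliography}
\end{document}
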